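\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof of the power guarantees for sequential testing by betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Durand and Wintenberger on the power of
the Capital test supermartingale when the conditional mean of the observations may vanish over
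time. Their argument expands the logarithm of the wealth and combines two exponential
inequalities. We bound the reciprocal of the wealth instead, which takes one algebraic identity
and Markov's inequality. The hypotheses are unchanged, no concentration result is quoted, and
both the second-moment term and the logarithmic term of the bound are halved. We also give
self-contained proofs for the Hoeffding and the two steps Capital tests, and treat a composite
null and other functionals.
\end{abstract}

\section{Introduction}
A sequential test examines the data one observation at a time and rejects the null hypothesis
$\cH_0$ at a stopping time, which may be infinite. It has level $\alpha\in(0,1)$ if it stops with
probability at most $\alpha$ under $\cH_0$, and power one against an alternative under which it
stops almost surely. Testing by betting builds such tests from a \emph{test supermartingale}, that
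is, a nonnegative process $(W_n)_{n\ge0}$ which starts at $1$ and is a supermartingale under
$\cH_0$. One thinks of $W_n$ as the wealth of a gambler and rejects at
\begin{equation}\label{eq:tau}
\tau_\alpha:=\inf\{n\ge 0: W_n\ge 1/\alpha\}\,.
\end{equation}
The level is guaranteed by Ville's inequality \cite{Ville}. The power requires a lower bound on
the wealth under the alternative.

Durand and Wintenberger \cite{DW} obtained such bounds for bounded vector observations which need
be neither independent nor stationary. Their central result, \cite[Theorem~2.8]{DW}, concerns the
Capital test. It reaches average conditional means as small as a multiple of $\log(n)/n$, provided
the second moments are of the same order. Our purpose is to simplify its proof. It is recovered,
with better constants, as Theorem~\ref{thm:capital} below. We also cover the two other general
guarantees of that paper, \cite[Theorems~2.7 and~2.9]{DW}, the second after a correction of its
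normalization.

\subsection{Related works}
The Hoeffding and Capital processes are studied in \cite{WSR}, and the latter is the wealth of coin
betting \cite{OP}. Regret bounds are turned into power guarantees in \cite{SR,CLZ}, and into sharp
growth rates and rejection times for i.i.d.\ data in \cite{WSSJ}. The alternatives, the form of the
statements and the comparison with bets along the coordinate axes used here are all taken from
\cite{DW}, which contains the only earlier proof of the theorem that we know of.

Using a negative power of the wealth to control its lower tail is Chernoff's method, and we do not
claim it as new. It gives drawdown bounds for Kelly gambling in \cite{BRB}. The closest work is
that of Forr\'e \cite{Forre}, whose Theorem~3.2 converts assumed bounds on the conditional negative
moments of the increments of a wealth process into type-II error bounds. The supermartingale of our
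Lemma~\ref{lem:reciprocal} is of the form recorded in \cite[Remark~4.4]{Forre}, with exponent one
and an explicit compensator. The remainder $y^2/(1+y)$ met below also appears in second-order bounds
for off-policy evaluation with i.i.d.\ data, in \cite{SAAC} and, together with a regret bound for
betting, in \cite{RKKJ}. Our contribution is to observe that exponent one produces exactly the two
quantities which define the alternative of \cite{DW}, so that it replaces the whole concentration
argument of their theorem.

\subsection{Deriving power guarantees}
As in \cite[Lemma~1.1]{DW}, everything follows from a deterministic lower bound on $\log W_n$ which
fails with summable probability. For a real sequence $u=(u_n)_{n\ge1}$, let
$\aleph(u,x):=\inf\{n\ge1:\inf_{k\ge n}u_k\ge x\}$.

\begin{lemma}\label{lem:power}
Suppose that a deterministic sequence $u$ satisfies
\begin{equation}\label{eq:summable}
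\sum_{n\ge1}\PP(\log W_n<u_n)\le\varrho<+\infty\,.
\end{equation}
Then $\E[\tau_\alpha]\le\varrho+\aleph(u,\log(1/\alpha))$ for every $\alpha\in(0,1)$. Moreover,
almost surely, $\log W_n\ge u_n$ for all large $n$, so that $\liminf_n (\log W_n)/u_n\ge1$ if $u_n$
is eventually positive.
\end{lemma}
\begin{proof}
Put $N=\aleph(u,\log(1/\alpha))$. For $n\ge N$, the event $\tau_\alpha>n$ forces
$\log W_n<\log(1/\alpha)\le u_n$. Thus $\E[\tau_\alpha]=\sum_{n\ge0}\PP(\tau_\alpha>n)\le N+\varrho$.
The second claim is the Borel--Cantelli lemma.
\end{proof}
The positivity of $u_n$, which is needed to divide by it, is left implicit in \cite{DW}. Note that
\eqref{eq:summable} remains true when $u_n$ is decreased, so a larger $u_n$ is a stronger result.

For the Capital tests, we obtain \eqref{eq:summable} from
\begin{equation}\label{eq:key}
\frac1{1+y}=1-y+\frac{y^2}{1+y}\le 1-(y-2y^2)\,,\qquad y\ge-\tfrac12\,.
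\end{equation}
The right-hand side is a polynomial of degree two. The conditional expectation of the reciprocal of
a wealth increment is therefore bounded by the first two conditional moments, and there is no moment
generating function to estimate.

The results are stated in Sections~\ref{sec:mean} and~\ref{sec:ext} and proved in the appendix. For
the main theorem, the reader needs only Lemma~\ref{lem:reciprocal} and the proof of
Theorem~\ref{thm:capital}.

\section{Bounded mean hypothesis testing}\label{sec:mean}
Let $(X_t)_{t\ge1}$ be adapted to a filtration $(\cF_t)_{t\ge0}$, with values in a bounded set
$\mathsf X\subset\R^d$. Write $D>0$ for the Euclidean diameter of $\mathsf X$,
$B:=\sup_{x\in\mathsf X}\norm{x}_2$ and $\E_{t-1}:=\E[\,\cdot\mid\cF_{t-1}]$. The null $\cH_0$
states that $\E_{t-1}[X_t]=0$ for all $t$. Set
\[
\mu_n:=\frac1n\sum_{t=1}^n\E_{t-1}[X_t]\,,\qquad
\nu_{n,p}:=\frac1n\sum_{t=1}^n\E_{t-1}\big[\norm{X_t}_p^2\big]\,.
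\]
Given nonnegative deterministic sequences $(m_n)$ and $(v_n)$, the alternatives are
\begin{align*}
\cH_1&:\quad \varrho_1:=\sum_{n\ge1}\PP(\norm{\mu_n}_2<m_n)<+\infty\,,\\
\cH_{2,p}&:\quad \varrho_{2,p}:=\sum_{n\ge1}\PP(\norm{\mu_n}_p<m_n\text{ or }\nu_{n,p}>v_n)<+\infty\,.
\end{align*}
We denote by $\cB^d_r$ the closed centered Euclidean ball of radius $r$, and by
$\be_1,\dots,\be_{2d}$ the canonical basis vectors and their opposites. By convention, $0/0=0$ and
$a/0=+\infty$ for $a>0$.

\subsection{Definition of the test supermartingales}
Each test comes with the wealth $L_n$ of a constant bet:
\begin{align*}
L_n^{\rm H}(\lambda)&:=\prod_{t=1}^n\exp\big(\lambda^\top X_t-\norm{\lambda}_2^2D^2/8\big)\,,
  &&\lambda\in\R^d &&\text{(Hoeffding)},\\
L_n^{\rm C}(\gamma)&:=\prod_{t=1}^n(1+\gamma^\top X_t)\,,
  &&\gamma\in\Gamma\subset\cB^d_{1/(2B)} &&\text{(Capital)},\\
L_n^{\rm C,2steps}(\gamma)&:=\prod_{t=1}^n(1+\gamma\,\eta_t^\top X_t)\,,
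  &&\gamma\in[-\tfrac12,\tfrac12] &&\text{(two steps Capital)},
\end{align*}
where $(\eta_t)$ is a predictable sequence of directions in $\cB^d_{1/B}$. The test supermartingales
$W_n^{\rm H}$, $W_n^{\rm C}$ and $W_n^{\rm C,2steps}$ are the same products, with the constant bet in
the $t$-th factor replaced by an $\cF_{t-1}$-measurable one from the same set. In each case the
\emph{regret} is $\cR_n:=\sup\log L_n-\log W_n$, the supremum running over the constant bets. The only
requirement on the bets is that, for some nonnegative deterministic sequence $(r_n)$,
\begin{equation}\label{eq:regret}
\rho:=\sum_{n\ge1}\PP(\cR_n>r_n)<+\infty\,.
\end{equation}

\subsection{General power guarantees}\label{sec:general}
Each theorem below establishes \eqref{eq:summable}, and so yields a growth rate and a bound on the
expected rejection time through Lemma~\ref{lem:power}.

\subsubsection{Hoeffding test supermartingale}
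The first statement is \cite[Theorem~2.7]{DW}, with the same constants.
\begin{theorem}\label{thm:hoeffding}
Under \eqref{eq:regret} and $\cH_1$, the bound \eqref{eq:summable} holds for $W^{\rm H}$ with
$\varrho=\rho+\varrho_1+\pi^2/3$ and
\[
u_n=\frac{2n}{D^2}\Big(m_n-2D\sqrt{\log(n)/n}\Big)_+^2-r_n\,.
\]
\end{theorem}

\subsubsection{Capital test supermartingale}
We come to the main theorem.
\begin{theorem}\label{thm:capital}
Let $(\epsilon_n)$ be any nonnegative deterministic sequence such that $\epsilon_n\be_k\in\Gamma$ for
all $n$ and $k$. Under \eqref{eq:regret} and $\cH_{2,\infty}$, the bound \eqref{eq:summable} holds for
$W^{\rm C}$ with $\varrho=\rho+\varrho_{2,\infty}+\pi^2/6$ and
\begin{equation}\label{eq:u-general}
u_n=n\epsilon_nm_n-2n\epsilon_n^2v_n-\log(2dn^2)-r_n\,.
\end{equation}
In particular, the following choices are allowed.
\begin{enumerate}
\item If $\Gamma$ contains $\epsilon\be_1,\dots,\epsilon\be_{2d}$ for some $\epsilon\in(0,\frac1{2B}]$,
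one may use \eqref{eq:u-general} with $\epsilon_n=\epsilon$.
\item If $\Gamma$ contains these vectors for every $\epsilon\in[0,\frac1{2B}]$, one may use
\begin{equation}\label{eq:u-tuned}
u_n=\frac{nm_n}4\Big(\frac1B\wedge\frac{m_n}{2v_n}\Big)-\log(2dn^2)-r_n\,.
\end{equation}
\end{enumerate}
In all cases, $\E[\tau_\alpha]\le\rho+\varrho_{2,\infty}+\pi^2/6+\aleph(u,\log(1/\alpha))$ for every
$\alpha\in(0,1)$, and $\liminf_n(\log W_n^{\rm C})/u_n\ge1$ almost surely if $u_n$ is eventually
positive.
\end{theorem}

Replacing $v_n$ by $2v_n$ and $\log(2dn^2)$ by $2\log(2dn^2)$ in \eqref{eq:u-general} and
\eqref{eq:u-tuned} gives exactly the sequences of \cite[Theorem~2.8]{DW}. This only decreases $u_n$,
and the hypotheses and $\varrho$ are the same, so that theorem follows in full.

\subsubsection{Two steps capital test supermartingale}
For this test, due to \cite{SR}, the quality of the directions is measured by
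\[
\cS_n:=\sup_{\eta\in\cB^d_{1/B}}\sum_{t=1}^n\E_{t-1}[(\eta-\eta_t)^\top X_t]
=\frac{n\norm{\mu_n}_2}{B}-\sum_{t=1}^n\E_{t-1}[\eta_t^\top X_t]\,.
\]
\begin{theorem}\label{thm:twosteps}
Let $(s_n)$ be a nonnegative deterministic sequence with
$\varsigma:=\sum_{n\ge1}\PP(\cS_n>s_n)<+\infty$. Under \eqref{eq:regret} and $\cH_{2,2}$, the bound
\eqref{eq:summable} holds for $W^{\rm C,2steps}$ with $\varrho=\rho+\varrho_{2,2}+\varsigma+\pi^2/6$ and
\[
u_n=\frac{(nm_n-Bs_n)_+}4\Big(\frac1B\wedge\frac{(nm_n-Bs_n)_+}{2nv_n}\Big)-2\log(n)-r_n\,.
\]
\end{theorem}

The formula of \cite[Theorem~2.9]{DW} has $1$, $4nv_n$, $4\log(n)$ and $\pi^2/3$ in place of $B$,
$2nv_n$, $2\log(n)$ and $\pi^2/6$, so it follows from ours whenever $B\le1$. It cannot hold without
some normalization of $B$. Take $\mathsf X=[-16,16]$, $X_t=1$, $\eta_t=1/16$ and the constant bet
$1/2$, so that $m_n=v_n=1$ and $r_n=s_n=0$ are admissible. Then $\log W_n^{\rm C,2steps}\le n/32$,
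whereas the formula without $B$ gives $n/16-4\log(n)$.

\subsection{Comparison of the proofs}
The original proof of \cite[Theorem~2.8]{DW} bounds $\sum_t\log(1+Y_t)$ from below, for
$Y_t=\gamma^\top X_t$, with four ingredients:
\begin{enumerate}
\item the inequality $\log(1+y)\ge y-y^2$, which introduces the two random sums $\sum_tY_t$ and
$\sum_tY_t^2$;
\item for the first sum, a self-normalized exponential inequality derived from \cite{BT} by an
argument of \cite{Wint};
\item for the second sum, an exponential inequality for $[0,1]$-valued variables from \cite{CBL};
\item the Cauchy--Schwarz inequality, which merges the two into one supermartingale and doubles the
logarithmic term.
\end{enumerate}
Here the two random sums never appear, and all four steps are replaced by \eqref{eq:key} and
$1-a\le e^{-a}$. Both proofs then end with Markov's inequality and a union bound. One could also
apply Freedman's inequality \cite{Freedman} to the increments $\log(1+Y_t)$. That route needs a
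Bernstein-type exponential estimate, together with bounds on the conditional mean and variance of
the logarithm, and \eqref{eq:key} avoids all three.

For the Hoeffding test we keep the reduction of \cite{DW}. The only change is that the Banach space
inequality quoted there from \cite{Pinelis} is replaced by a direct proof of its Euclidean case.

\section{Extensions}\label{sec:ext}
A single scalar statement handles the two steps test, a composite null and other functionals. Let
$(Z_t)$ be adapted with values in $[-1,1]$, and let $L_n(\gamma):=\prod_{t=1}^n(1+\gamma Z_t)$, where
the set of bets is either $[0,\frac12]$ or $[-\frac12,\frac12]$. Define $W_n$ and $\cR_n$ from $L_n$ as
before.

\begin{theorem}\label{thm:scalar}
Let $a_n\in\R$ and $b_n\ge0$ be deterministic and such that
\[
\varrho':=\sum_{n\ge1}\PP\Big(\sum_{t=1}^n\E_{t-1}[Z_t]<a_n\ \text{ or }\
\sum_{t=1}^n\E_{t-1}[Z_t^2]>b_n\Big)<+\infty\,.
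\]
Under \eqref{eq:regret}, the bound \eqref{eq:summable} holds with $\varrho=\rho+\varrho'+\pi^2/6$ and
\[
u_n=\frac{(a_n)_+}4\Big(1\wedge\frac{(a_n)_+}{2b_n}\Big)-2\log(n)-r_n\,.
\]
\end{theorem}

For the composite null $\E_{t-1}[X_t]\le0$ in dimension one, use nonnegative bets with $Z_t=X_t/B$,
$a_n=nm_n/B$ and $b_n=nv_n/B^2$. This gives the Capital guarantee of \cite[Section~3.1]{DW} with
better constants.

For a predictable sequence $(g_t)$ of $[-1,1]$-valued functions, use $Z_t=g_t(X_t)$, $a_n=nm_n-s_n$
and $b_n=nv_n$. This gives the Capital bound of \cite[Section~3.2]{DW}, provided that $nv_n$ controls
$\sum_t\E_{t-1}[g_t(X_t)^2]$. The hypothesis stated there controls this sum only for fixed functions
$g$, which is weaker, and we make no claim under it.

\section{Conclusion}
The power of the Capital test follows from the fact that the reciprocal of the wealth of a constant
bet, compensated by two conditional moments, is a supermartingale under every law of the data.
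Markov's inequality for this process gives the theorem of \cite{DW} with smaller constants. Their
explicit bounds for particular betting strategies use the theorem only through the sequence $(u_n)$,
so they can be derived from the present proof in the same way.

\appendix

\section{Proofs of Section~\ref{sec:mean}}

\subsection{Preliminary results}

\begin{lemma}\label{lem:reciprocal}
Let $(Y_t)$ be adapted with $|Y_t|\le1/2$. For all $n\ge1$ and $\delta\in(0,1]$, with probability at
least $1-\delta$,
\[
\sum_{t=1}^n\log(1+Y_t)\ge\sum_{t=1}^n\E_{t-1}[Y_t-2Y_t^2]-\log(1/\delta)\,.
\]
\end{lemma}
\begin{proof}
Put $c_t:=\E_{t-1}[Y_t-2Y_t^2]$. By \eqref{eq:key}, $\E_{t-1}[1/(1+Y_t)]\le1-c_t\le e^{-c_t}$.
Successive conditioning shows that $M_n:=\prod_{t=1}^n e^{c_t}/(1+Y_t)$ has expectation at most $1$.
Markov's inequality gives $\PP(M_n>1/\delta)\le\delta$, which is the claim.
\end{proof}

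The second lemma is used only for the Hoeffding test. The inequality and the use of the hyperbolic
cosine are those of \cite{Pinelis} (see also \cite{KS,Hayes}), and bounding a convex function by its
chord is the argument of \cite{Hoeffding}. We claim no novelty for it.

\begin{lemma}\label{lem:vector}
Let $S_n=\xi_1+\dots+\xi_n$, where $(\xi_t)$ is adapted in $\R^d$, $\E_{t-1}[\xi_t]=0$ and
$\norm{\xi_t}_2\le D$. Then $\PP(\norm{S_n}_2>x)\le2e^{-x^2/(2nD^2)}$ for all $x\ge0$.
\end{lemma}
\begin{proof}
For $\lambda\ge0$, the function $f(s):=\cosh(\lambda\sqrt s)$ is a power series with nonnegative
coefficients, so it is nondecreasing and convex on $\R_+$. With $a:=\norm{S_{t-1}}_2$, we have
\[
\norm{S_t}_2^2\le V:=a^2+D^2+2S_{t-1}^\top\xi_t\in[(a-D)^2,(a+D)^2]\,,
\]
and $\E_{t-1}[V]$ is the midpoint of this interval. Bounding $f$ by its chord gives
\[
\E_{t-1}[\cosh(\lambda\norm{S_t}_2)]\le\E_{t-1}[f(V)]
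\le\frac{\cosh(\lambda(a-D))+\cosh(\lambda(a+D))}2=\cosh(\lambda a)\cosh(\lambda D)\,.
\]
Hence $\E[e^{\lambda\norm{S_n}_2}]\le2\cosh(\lambda D)^n\le2e^{n\lambda^2D^2/2}$. Apply Markov's
inequality with $\lambda=x/(nD^2)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:general}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hoeffding}]
The vector $\E_{t-1}[X_t]$ lies in the closed convex hull of $\mathsf X$, which has diameter $D$.
Lemma~\ref{lem:vector} thus applies to $\xi_t=X_t-\E_{t-1}[X_t]$, and gives
$\norm{S_n}_2\le2D\sqrt{n\log(n)}$ with probability at least $1-2/n^2$. On this event, maximizing the
quadratic function $\log L_n^{\rm H}$ yields
\[
\log W_n^{\rm H}+\cR_n=\frac{2\norm{n\mu_n+S_n}_2^2}{nD^2}
\ge\frac{2n}{D^2}\Big(\norm{\mu_n}_2-2D\sqrt{\log(n)/n}\Big)_+^2\,.
\]
So $\PP(\log W_n^{\rm H}<u_n)\le 2/n^2+\PP(\cR_n>r_n)+\PP(\norm{\mu_n}_2<m_n)$, and we sum over $n$.
\end{proof}

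\begin{proof}[\bf Proof of Theorem~\ref{thm:capital}]
Fix $n$. The $2d$ processes $Y_t=\epsilon_n\be_k^\top X_t$ are bounded by $1/2$ in absolute value, since
$\epsilon_n\be_k\in\cB^d_{1/(2B)}$, and satisfy $Y_t^2\le\epsilon_n^2\norm{X_t}_\infty^2$. Apply
Lemma~\ref{lem:reciprocal} to each of them with $\delta=1/(2dn^2)$. With probability at least
$1-1/n^2$, for all $k$,
\[
\log W_n^{\rm C}+\cR_n\ge\log L_n^{\rm C}(\epsilon_n\be_k)
\ge n\epsilon_n\be_k^\top\mu_n-2n\epsilon_n^2\nu_{n,\infty}-\log(2dn^2)\,.
\]
As $\max_k\be_k^\top\mu_n=\norm{\mu_n}_\infty$, the sequence \eqref{eq:u-general} satisfies
\[
\PP(\log W_n^{\rm C}<u_n)\le\frac1{n^2}+\PP(\cR_n>r_n)
+\PP(\norm{\mu_n}_\infty<m_n\text{ or }\nu_{n,\infty}>v_n)\,.
\]
Summing over $n$ proves \eqref{eq:summable}, and Assertion~1 is a special case. For Assertion~2, take
$\epsilon_n=\frac1{2B}\wedge\frac{m_n}{4v_n}$. Then $2\epsilon_nv_n\le m_n/2$, so the first two terms of
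\eqref{eq:u-general} add up to at least $n\epsilon_nm_n/2$, which is the first term of
\eqref{eq:u-tuned}. The last sentence of the theorem is Lemma~\ref{lem:power}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:twosteps}]
The variables $Z_t=\eta_t^\top X_t$ lie in $[-1,1]$ and satisfy
\[
\sum_{t=1}^n\E_{t-1}[Z_t]=\frac{n\norm{\mu_n}_2}B-\cS_n\,,\qquad
\sum_{t=1}^n\E_{t-1}[Z_t^2]\le\frac{n\nu_{n,2}}{B^2}\,.
\]
Theorem~\ref{thm:scalar}, proved next, therefore applies with $a_n=nm_n/B-s_n$, $b_n=nv_n/B^2$ and
$\varrho'\le\varrho_{2,2}+\varsigma$.
\end{proof}

\section{Proofs of Section~\ref{sec:ext}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:scalar}]
Fix $n$ and take the constant bet $\gamma=\frac12\wedge\frac{(a_n)_+}{4b_n}$, for which
$\gamma a_n=\gamma(a_n)_+$ and $2\gamma b_n\le(a_n)_+/2$. Apply Lemma~\ref{lem:reciprocal} to
$Y_t=\gamma Z_t$ with $\delta=1/n^2$. Discard its exceptional event, the event $\{\cR_n>r_n\}$ and the
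$n$-th event in the definition of $\varrho'$. On what remains,
\[
\log W_n\ge\gamma a_n-2\gamma^2b_n-2\log(n)-r_n\ge\frac{\gamma(a_n)_+}2-2\log(n)-r_n=u_n\,.
\]
Summed over $n$, the probabilities of the discarded events are at most $\pi^2/6+\rho+\varrho'$.
\end{proof}

\end{document}
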